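# Sharp Sensitivity Regions in Studies with Factor-structured Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Wu, D'Amour and Franks bound the confounding bias for $q$ outcomes that share $m$ unobserved confounders. Their bound uses the residual covariance and one parameter, the fraction of treatment variance explained by the confounders. We find the exact set of biases compatible with the whole observed distribution when the outcomes have independent noise terms. Their ellipsoid is the exact set if and only if the confounders have an almost everywhere positive density given the covariates. If each confounder is bounded on at least one side, every causal effect is point identified, without null controls or a sensitivity parameter. If explained variance is measured nonparametrically, their bound is strictly conservative for every bounded treatment unless the region is a single point. Under weak confounding, inverse Fisher information then replaces variance in the bound, and the gain can be arbitrarily large. The analysis also needs fewer outcomes. With $k$ non-Gaussian confounding directions, it applies to almost all loadings when $(q-m)(q-m+2k+1)>2q$, and $m+1$ outcomes suffice when $k=m$. We show that these counts cannot be improved, apart from the classical case $(q,m)=(3,1)$.

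## 1 Introduction

Observational studies in genomics and epidemiology routinely record many responses to one exposure. A confounder missing from such a study usually acts on several responses, and so leaves a trace in their dependence. Zheng et al. (2024) turned this observation into a sensitivity analysis. Their main theorem bounds the bias for every linear combination of outcomes in terms of the factor loadings and a single $R^2$. They identify the loadings by the condition of Anderson and Rubin (1956), which needs a known number $m$ of confounders and at least $2m+1$ outcomes.

That analysis uses only two moments, and it assumes latent positivity without using it to restrict the bias. In this paper we work out what the remaining information gives. We 1) derive the exact ignorance region and characterize when it equals the known one, 2) find the exact number of outcomes that the analysis generically requires, and 3) quantify how far the bound shrinks when explained variance is measured nonparametrically. Our main theorem needs neither homoscedasticity, nor the Anderson–Rubin condition, nor knowledge of $m$.

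We strengthen one hypothesis: the noise terms are independent with nonvanishing characteristic functions, rather than just uncorrelated. This holds automatically when the observed residuals are Gaussian, as in the models fitted by Zheng et al.

Section 2 states the assumptions. Section 3 gives the ignorance region and the conditions for identifying it. Section 4 compares it with the earlier bound, and Section 5 works through an example. Proofs are in Appendix A, and Appendix B treats uncorrelated noise.

### 1.1 Related Literature

The bound of Zheng et al. (2024) extends that of Cinelli and Hazlett (2020). Kang et al. (2023) generalize it to several treatments, again using second moments and the Anderson–Rubin condition. Chernozhukov et al. (2022) parameterize omitted variable bias by nonparametric partial $R^2$ values, and we borrow their treatment-side parameter. For a partially linear model, their bound has the same form as (5) below.

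Another line of work seeks point identification. Zhou et al. (2024) assume conditionally independent outcomes, as we do. They identify effects from three or more outcomes under rank and ordering conditions, or under sparsity in a linear model. Saha et al. (2026) treat categorical confounders by mixture learning. Our point identification result instead uses the boundary of the latent support, in the spirit of identification at infinity (D'Haultfœuille and Maurel, 2013).

That non-normality identifies linear latent structure goes back to Reiersøl (1950). Bekker (1986) and Ben-Moshe (2021) treat multiple regression with errors in variables, which corresponds to $q=m+1$. Our Gaussian directions are a conditional version of theirs, and Theorem 2(a) extends their sufficiency results. Bonhomme and Robin (2009) treat independent factors, and Cui and Xu (2026) study generic identifiability with flexible latent distributions. From covariances alone, Bekker and ten Berge (1997) proved generic identification when $(q-m)(q-m+1)>2q$. The threshold in Theorem 2 fills the range between the Gaussian and fully non-Gaussian cases.

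Our proofs use the deconvolution argument of Kotlarski (1967) and a tangent space argument familiar from tensor identifiability (Chiantini and Ottaviani, 2012). Expansions in Fisher information like the one behind Theorem 3 are known for weak signals in additive noise (Prelov and van der Meulen, 1993; Guo et al., 2005).

## 2 Setup

Let $Y\in\mathbb R^q$ be the outcomes, $T$ a scalar treatment, $X$ a vector of covariates and $U\in\mathbb R^m$ the unobserved confounders. We take $Y$, $T$ and $U$ to have finite second moments. The estimand is

$$\mathrm{PATE}_{a,t_1,t_2}=E[a'Y\mid do(t_1)]-E[a'Y\mid do(t_2)].$$

Write $\tilde T=T-E[T\mid X]$, $v(X)=\mathrm{Var}(T\mid X)$ and $\sigma^2=E\,v(X)$, and suppose that $v(X)>0$ almost surely. Write $\check g(T,X)=E[Y\mid T,X]$ and $\tilde Y=Y-\check g(T,X)$. Let $T^\circ$ be an independent copy of $T$ given $X$. Two laws are *equivalent* if they have the same null sets.

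**Assumption 1 (Additive confounding).** The outcomes obey the structural equation

$$Y=g(T,X)+BU+\epsilon, \tag{1}$$

where $U$ and $X$ are unaffected by treatment, and $\epsilon$ has mean zero and is independent of $(T,X,U)$. The matrix $B$ has rank $m\ge1$, $U$ has mean zero and identity covariance, and $\Sigma=E\,\mathrm{Cov}(U\mid T,X)$ is nonsingular.

**Assumption 2 (Latent positivity).** Almost surely, the law of $U$ given $(T,X)$ is equivalent to the law of $U$ given $X$.

**Assumption 3 (Independent noise).** The coordinates of $\epsilon$ are independent, and their characteristic functions $\phi_j$ have no real zeros.

**Assumption 4 (Shared confounding).** The column space $L$ of $B$ contains no coordinate vector $e_j$.

By Bayes' rule, Assumption 2 is the usual requirement of a positive treatment density given $(U,X)$. Assumption 4 says that no direction of $U$ moves just one outcome. Equivalently, $B$ keeps its rank when any row is deleted. The Anderson–Rubin condition asks for more: two disjoint submatrices of rank $m$ must remain.

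## 3 Sharp Sensitivity Analysis with Multiple Outcomes

### 3.1 The Model and the Covariance Bound

Put

$$Z=\Sigma^{-1/2}(U-E[U\mid T,X]),\qquad \Gamma=B\Sigma^{1/2},\qquad V=\Gamma Z,\qquad \Omega=\Gamma\Gamma'.$$

With $\Delta=\mathrm{Cov}(\epsilon)$, we have

$$\tilde Y=V+\epsilon,\qquad \mathrm{Cov}(\tilde Y)=\Omega+\Delta. \tag{2}$$

We adopt the sensitivity parameterization of Zheng et al.,

$$E[U\mid T,X]=\rho\,\tilde T/\sigma, \tag{3}$$

and place no further restriction on the dependence between $U$ and $X$. Define the *bias slope* $\delta=B\rho/\sigma$. Then $\check g(T,X)=g(T,X)+\delta\tilde T$, so ignoring $U$ produces the bias

$$\mathrm{Bias}_{a,t_1,t_2}=(t_1-t_2)\,a'\delta .$$

For a continuous treatment, this uses the usual convention that the regression identity holds at $t_1$ and $t_2$.

The fraction of treatment variance explained by $U$ has a linear and a nonparametric version:

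$$R^2=\|\rho\|^2,\qquad \eta^2=\frac{E\big(E[\tilde T\mid U,X]^2\big)}{\sigma^2}\ \ge\ R^2 . \tag{4}$$

Fix $r\in(0,1)$. If either version is at most $r$, Theorem 1 of Zheng et al. gives

$$|a'\delta|\le \frac1\sigma\sqrt{\frac r{1-r}}\;\|\Gamma'a\|\qquad\text{for all }a. \tag{5}$$

Equivalently, $\delta$ lies in the ellipsoid

$$\mathcal E(r)=\{\Gamma u:\ \sigma^2\|u\|^2\le r/(1-r)\}.$$

Let $\bar m$ be an upper bound on the number of confounders. Assumption 4 already forces $m\le q-1$, so the choice $\bar m=q-1$ imposes nothing.

**Definition 1.** A model is *compatible* if it satisfies Assumptions 1–4 and (3), has at most $\bar m$ confounders, and generates the observed law of $(Y,T,X)$. The *ignorance regions* $\mathcal I_R(r)$ and $\mathcal I_\eta(r)$ are the sets of bias slopes of compatible models with $R^2\le r$ and with $\eta^2\le r$, respectively. The *latent law is identified* if all compatible models give $(T,X,V)$ the same law.

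Throughout, the true model is compatible. Starred symbols refer to a competing model.

### 3.2 Establishing Sharp Bounds

For $d\in L$, define

$$W_d=V+d\,\tilde T,\qquad \eta^2(d)=\sigma^{-2}E\big(E[\tilde T\mid W_d,X]^2\big).$$

The true confounding term is $BU=W_\delta$. Let $Q_x$ be its law given $X=x$. Let $H_x$ be the group of vectors in $L$ whose translation carries $Q_x$ to an equivalent law, and put

$$\mathcal H=\{h\in L:\ (T-T^\circ)h\in H_X\text{ almost surely}\}.$$

This is an additive subgroup of $L$.

**Theorem 1.** *Suppose that the latent law is identified, as it is under any of the conditions of Theorem 2. Then the function $\eta^2(\cdot)$ and the coset $\delta+\mathcal H$ are determined by the observed law, and*

$$\mathcal I_R(r)=\mathcal E(r)\cap(\delta+\mathcal H),\qquad \mathcal I_\eta(r)=\{d\in\delta+\mathcal H:\ \eta^2(d)\le r\}\subseteq\mathcal I_R(r). \tag{6}$$

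The data reveal the distribution of the confounding term at each treatment level, up to location. A bias slope specifies how these distributions are aligned. Positivity rules out alignments under which their null sets disagree, and $\eta^2(d)$ measures how well the aligned confounders predict treatment.

**Corollary 1.1.** *In the setting of Theorem 1:*

*(a) $\mathcal I_R(r)=\mathcal E(r)$ if and only if, almost surely, the law of $U$ given $X$ is equivalent to Lebesgue measure.*

*(b) If $a'BU$ is bounded above or bounded below, then $\mathrm{PATE}_{a,t_1,t_2}$ is point identified.*

In (b), only the true confounders need be bounded. The competing models may have unbounded confounders of any strength.

### 3.3 Factor Confounding with Fewer Outcomes

**Definition 2.** A vector $b\in\mathbb R^m$ is a *Gaussian direction* if $b'Z$ is normal and is independent of $(T,X,P_b^\perp Z)$, where $P_b^\perp$ projects onto the orthogonal complement of $b$. These vectors, including $0$, form a subspace $\mathcal G$ (Lemma 3). Put $k=m-\dim\mathcal G$.

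Both non-normality and heteroscedasticity of the confounders increase $k$. Lemma 3 also shows that the observed law determines $k$.

**Theorem 2.** *The latent law, and hence $m$, $\Omega$ and $\Delta$, is identified under each of the following conditions.*

*(a) $k=m$.*

*(b) $\bar m=m$ and $\Gamma$ satisfies the Anderson–Rubin condition.*

*(c) $\Gamma$ lies outside a Lebesgue null set depending only on $(q,m,\bar m,\mathcal G)$, and*

$$(q-\bar m)(q-\bar m+2k+1)>2q. \tag{7}$$

*These statements remain true if (3) is dropped from the definition of a compatible model.*

*Conversely, suppose that $k<m=\bar m<q$, that (7) fails, and that $(q,m)\ne(3,1)$. Then there are laws for $Z$ and $\epsilon$, with this value of $k$, and a nonempty open set of loadings $\Gamma$, for which the bound (5) is not identified for some outcome $a=e_j$.*

When $(q,m)=(3,1)$, condition (b) holds for almost every $\Gamma$. For known $m$, the theorem therefore lists exactly the triples $(q,m,k)$ at which generic identification holds for all latent distributions.

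With ten outcomes, as in the application of Zheng et al., the Anderson–Rubin condition allows four confounders. Theorem 2 allows the following numbers.

| Non-Gaussian directions $k$ | 0 | 1 | 2–3 | 4–8 | 9 |
|---|---|---|---|---|---|
| Largest number of confounders | 5 | 6 | 7 | 8 | 9 |

Combining Theorem 2 with positivity removes the sensitivity parameter for a large class of confounders.

**Corollary 2.1.** *Suppose that Assumptions 1–4 hold and that each coordinate of $U$ is bounded on at least one side. Then $k=m$. Moreover, all models that satisfy Assumptions 1–4 and generate the observed law agree almost surely on the treatment contrast $g(T,X)-g(T^\circ,X)$.*

This covers indicators, counts, proportions and concentrations. It needs only $m+1$ outcomes, all of which may be affected by treatment. It does not need (3) or knowledge of $m$.

### 3.4 Null Control Outcomes and Robustness

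Let $\check\tau$ be the vector of effects of $t_1$ versus $t_2$ computed as if there were no unobserved confounding. Declaring the outcomes in a set $\mathcal C$ to be null controls means that $(t_1-t_2)d_j=\check\tau_j$ for $j\in\mathcal C$. The exact region under null controls is therefore the intersection of (6) with this affine space.

Likewise, the exact robustness value for $a'Y$ on the nonparametric scale is

$$\inf\{\eta^2(d):\ d\in\delta+\mathcal H,\ (t_1-t_2)a'd=a'\check\tau\}.$$

By (4), it is never smaller than the factor confounding robustness value of Zheng et al.

## 4 Calibration

Suppose that the analyst bounds the treatment variance that the confounders explain through any function, so that $\eta^2\le r$. The bound (5) remains valid. We now show how conservative it is, including for confounders with full support. In this section the latent law is assumed to be identified.

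### 4.1 Calibrating Weak Confounding

**Theorem 3.** *Suppose that $Z$ is independent of $(T,X)$ and that $E\tilde T^4<\infty$. Suppose that $Z$ has an almost everywhere positive density $f$ whose square root has a square-integrable weak gradient. Let*

$$J=4\int\nabla\sqrt f\,(\nabla\sqrt f)',\qquad \kappa=\frac{E[v(X)^2]}{\sigma^4}\ge1 .$$

*Then, as $r\to0$ with the observed law fixed,*

$$\sup_{d\in\mathcal I_\eta(r)}|a'd|=\frac1\sigma\sqrt{\frac r{1-r}}\;\sqrt{\frac{a'\Gamma J^{-1}\Gamma'a}{\kappa}}\;(1+o(1)). \tag{8}$$

*Moreover, $J\succeq I$ and $\ker(J-I)=\mathcal G$. For $\Gamma'a\neq0$, the constant in (8) is thus strictly smaller than the one in (5) unless $v(X)$ is constant and $\Gamma'a$ is a Gaussian direction.*

The directions that help identification in Theorem 2 are the same ones that narrow the bound. A single such direction improves the bound for all $q$ outcomes, for almost all loadings.

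For $m=1$ and $\kappa=1$, the width is multiplied by $J^{-1/2}$. A Laplace factor has $J=2$. A standardized Student factor has $J=\nu(\nu+1)/\{(\nu-2)(\nu+3)\}$, so the multiplier tends to zero as the degrees of freedom $\nu$ decrease to $2$.

### 4.2 Calibration for Bounded and Binary Treatments

The next result holds at every level $r$.

**Proposition 1.** *(a) Suppose that $T$ is bounded and that $\mathcal I_\eta(r)$ has more than one point. Then $\mathcal I_\eta(r)\subseteq\mathcal E(r_0)$ for some $r_0<r$. Hence (5) is strictly conservative for every $a$ with $\Gamma'a\ne0$.*

*(b) Suppose that $T\in\{0,1\}$ has propensity score $\pi=\pi(X)$, and that $Z$ is standard normal and independent of $(T,X)$. Then $\mathcal I_\eta(r)=\{\Gamma u:\|u\|\le\lambda(r)\}$, where $\lambda(r)$ is the largest solution of*

$$E\int\frac{\pi(1-\pi)\,\varphi(w)\varphi(w-\lambda)}{\pi\varphi(w-\lambda)+(1-\pi)\varphi(w)}\,dw=\sigma^2(1-r) \tag{9}$$

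*and $\varphi$ is the standard normal density. In particular,*

$$\lambda(r)^2\le 8\log\frac1{2\sigma(1-r)} . \tag{10}$$

The squared radius in (5) is $r/\{\sigma^2(1-r)\}$. Part (b) thus replaces polynomial dependence on $1/\sigma$ and $1/(1-r)$ by logarithmic dependence. It concerns the binary treatment model with Gaussian residuals that Zheng et al. fit, and in that model it needs no extra noise assumption (Appendix B).

## 5 A Worked Example

Take two outcomes, no covariates and a balanced binary treatment. Let $Z$ be a unit-variance Laplace variable independent of $T$, let $\Gamma=(1,1)'$, and let $\epsilon\sim N(0,I_2)$. Suppose that the unadjusted effect on $Y_1$ is $1/2$.

The residual covariance shows only that $\Omega_{11}\in[1/2,2]$, so an analysis based on it must use the value $2$. Theorem 2(a) identifies $\Omega_{11}=1$.

Let $f_0$ and $f_1$ be the densities of $Z+u\tilde T$ in the two arms. Then $1-\eta^2(\Gamma u)=\int 2f_0f_1/(f_0+f_1)$. Integrating separately between and outside the two modes gives

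$$\eta^2(\Gamma u)=\tanh s-e^{-s}\arctan(\sinh s),\qquad s=|u|/\sqrt2 .$$

The effect on $Y_1$ vanishes at $u=1/2$. The resulting robustness values are as follows.

| Analysis | Robustness value |
|---|---|
| Residual covariance only | 0.030 |
| Exact region, linear $R^2$ | 0.059 |
| Exact region, nonparametric $\eta^2$ | 0.096 |

## 6 Discussion

The covariance bound for factor-structured outcomes is an outer approximation to the region (6). The difference comes from the support and the shape of the confounder distribution, both of which several outcomes can reveal.

Our results concern the population law, and we have not developed estimators. Deconvolution can be slow, especially near a support boundary. Point identification also depends on exact additivity and exact boundedness. Adding a small independent Gaussian component to the confounders restores the whole ellipsoid under the linear $R^2$, by Corollary 1.1(a). For this reason $\mathcal I_\eta(r)$, which measures the degree of overlap, may be the more useful target in applications. Inference for that region and extensions to nonlinear outcome models are natural next steps.

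## Appendix A: Theory

### A.1 Proof of Theorem 1 and Corollary 1.1

**Lemma 1.** *Let $h(t,x)$ be measurable with values in $L$. Then $BU+h(T,X)$ satisfies latent positivity if and only if $h(T,X)-h(T^\circ,X)\in H_X$ almost surely.*

*Proof.* Fix $x$, and consider a family of laws indexed by $t$. Almost all members are equivalent to their mixture if and only if almost all pairs of members are equivalent. One direction is transitivity. For the other, a law equivalent to almost every member has the same null sets as the mixture.

By Assumption 2, the law of $BU+h(T,X)$ given $(t,x)$ is equivalent to $Q_x$ translated by $h(t,x)$. Two translates of $Q_x$ are equivalent exactly when the translations differ by an element of $H_x$. ∎

**Proof of Theorem 1.** Consider a compatible model with slope $d$. It has $B^*U^*=V^*+d\tilde T$. Since the latent law is identified, $\Omega^*=\Omega$ and $d\in L$, and $(T,X,B^*U^*)$ has the law of $(T,X,W_d)$.

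Injective linear maps of the confounders preserve positivity, $R^2$ and $\eta^2$. The model therefore has $\eta^2=\eta^2(d)$. Since $W_d=BU+(d-\delta)\tilde T$, Lemma 1 gives $d\in\delta+\mathcal H$.

Write $d=\Gamma u$, so that $W_d=\Gamma(Z+u\tilde T)$. The vector $Z+u\tilde T$ has covariance $I+\sigma^2uu'$. The linear projection of $\tilde T$ on it is

$$\frac{\sigma^2}{1+\sigma^2\|u\|^2}\,u'(Z+u\tilde T). \tag{11}$$

The model's linear $R^2$ is thus $R^2(d):=\sigma^2\|u\|^2/(1+\sigma^2\|u\|^2)$, which is at most $r$ exactly when $d\in\mathcal E(r)$. Also $R^2(d)\le\eta^2(d)$, with equality exactly when $E[\tilde T\mid W_d,X]$ equals (11).

Conversely, let $d=\Gamma u\in\delta+\mathcal H$. Keep $\epsilon$ and define

$$U^*=(I+\sigma^2uu')^{-1/2}(Z+u\tilde T),\qquad B^*=\Gamma(I+\sigma^2uu')^{1/2},$$

$$g^*(t,x)=\check g(t,x)-d\,(t-E[T\mid X=x]).$$

Then $Y=g^*(T,X)+B^*U^*+\epsilon$. To obtain a structural model, draw $(X,U^*)$, then draw $T$ from its conditional law, and then apply this equation with independent noise. Assumptions 1 and 3 and equation (3) hold by construction. Assumption 4 holds because $B^*$ has column space $L$, and Assumption 2 holds by Lemma 1. This proves (6).

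Finally, $\delta+\mathcal H$ is the set of $d\in L$ for which $W_d$ satisfies positivity. This set and the function $\eta^2(\cdot)$ depend only on the law of $(T,X,V)$. ∎

**Proof of Corollary 1.1.** (a) If $Q_x$ is equivalent to Lebesgue measure on $L$ for almost every $x$, then $H_x=L$ for those $x$, and so $\mathcal H=L$.

Conversely, if $\mathcal E(r)\subseteq\delta+\mathcal H$, then the subgroup $\mathcal H$ has nonempty interior in $L$, and so equals $L$. By Fubini's theorem and $v(X)>0$, for almost every $x$ there are $t\neq t^\circ$ such that $(t-t^\circ)h\in H_x$ for almost every $h\in L$. Average over a standard normal $h$ in $L$. This shows that $Q_x$ is equivalent to its convolution with a nondegenerate normal law on $L$, and hence to Lebesgue measure on $L$.

(b) Suppose that $a'BU$ is bounded below; the other case is symmetric. Its essential infimum under $Q_x$ is finite and is the same under every equivalent law. Translation by $h$ changes it by $a'h$. Hence $a'h=0$ for $h\in H_x$. Since $P(T\ne T^\circ)>0$, also $a'h=0$ for $h\in\mathcal H$. Every compatible slope $d$ therefore has $a'd=a'\delta$. ∎

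### A.2 Proof of Theorem 2 and Corollary 2.1

By Assumption 4, no coordinate vanishes identically on $L^\perp$. Hence $L^\perp$ contains a vector $\bar c$ with no zero entry. Write $n_j(y)=E[\epsilon_je^{iy\epsilon_j}]/\phi_j(y)$, so that $in_j$ is the logarithmic derivative of $\phi_j$.

**Lemma 2.** *The space $L$ and the observed law together determine the law of $(T,X,V)$.*

*Proof.* We have $\bar c'\tilde Y=\bar c'\epsilon$, and $V$ has mean zero and is independent of $\epsilon$. Therefore

$$\frac{E[\tilde Y_j\,e^{i\lambda\bar c'\tilde Y}]}{E[e^{i\lambda\bar c'\tilde Y}]}=n_j(\lambda\bar c_j),\qquad\lambda\in\mathbb R .$$

This determines each $\phi_j$. Then $E[e^{is'V}\mid T,X]=E[e^{is'\tilde Y}\mid T,X]/\prod_j\phi_j(s_j)$. ∎

Let $N$ be the set of $c\in\mathbb R^q$ for which there are functions $\alpha_1,\dots,\alpha_q:\mathbb R\to\mathbb C$ such that, for each $s\in\mathbb R^q$, almost surely

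$$E[c'\tilde Y e^{is'\tilde Y}\mid T,X]=\Big(\sum_j\alpha_j(s_j)\Big)E[e^{is'\tilde Y}\mid T,X]. \tag{12}$$

This set depends only on the observed law.

**Lemma 3.** *The set $\mathcal G$ is a subspace, and $N=\{c:\Gamma'c\in\mathcal G\}$. Consequently $N^\perp=\Gamma\mathcal G^\perp$ is a $k$-dimensional subspace of $L$.*

*Proof.* We first show that $b\in\mathcal G$ if and only if

$$E[(b'Z-i\,b'\theta)\,e^{i\theta'Z}\mid T,X]=0\qquad\text{for each }\theta\in\mathbb R^m. \tag{13}$$

For bounded measurable $h$, put $\chi(\theta)=E[h(T,X)e^{i\theta'Z}]$. Condition (13) says that $\partial_b\chi(\theta)=-(b'\theta)\chi(\theta)$ for every such $h$. Solving along lines, this is equivalent to

$$\chi(\theta+\lambda b)=\chi(\theta)e^{-\lambda^2\|b\|^2/2}\qquad\text{for all }\theta\perp b,\ \lambda\in\mathbb R.$$

This is Definition 2 in terms of characteristic functions. Since (13) is linear in $b$, the set $\mathcal G$ is a subspace.

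Now substitute $\tilde Y=V+\epsilon$ in (12) and divide by $\prod_j\phi_j(s_j)$. We find that $c\in N$ if and only if

$$E[c'Ve^{is'V}\mid T,X]=w(s)\,E[e^{is'V}\mid T,X] \tag{14}$$

for some function of the form $w(s)=\sum_jw_j(s_j)$. The correspondence is $w_j=\alpha_j-c_jn_j$. If $\Gamma'c\in\mathcal G$, then (13) gives (14) with $w(s)=ic'\Omega s$.

Conversely, suppose that (14) holds. Taking expectations gives

$$w(s)=E[c'Ve^{is'V}]\big/E[e^{is'V}]$$

on $O+L^\perp$, where $O$ is a small ball about the origin. On this set $w$ is continuously differentiable and is invariant under translation by $L^\perp$. For every real $\lambda$, the derivative of $w_j$ at $\lambda\bar c_j$ therefore exists and equals

$$\partial_jw(\lambda\bar c)=\partial_jw(0)=i(\Omega c)_j .$$

Since $\bar c_j\neq0$ and $w(0)=0$, we get $w(s)=ic'\Omega s$ on all of $\mathbb R^q$. As $\Gamma'$ is onto, (14) becomes (13) with $b=\Gamma'c$. ∎

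**Lemma 4.** *Let $k<m\le\bar m<q$ satisfy (7). Write $\Gamma=[F,G]$, where $F$ has $k$ columns. For almost every $\Gamma$, there is no solution of*

$$FF'+GG'-D=FCF'+G^*G^{*\prime} \tag{15}$$

*in which $D\ne0$ is diagonal, $C$ is symmetric, $G^*$ is $q\times(\bar m-k)$, and the column space of the matrix in (15) contains no $e_j$.*

*Proof.* Call $\Gamma$ bad if such a solution exists and all $m\times m$ minors of $\Gamma$ are nonzero. The bad set is semialgebraic. Suppose that it has positive measure. By Fubini's theorem, for some fixed $F$ the set of bad $G$ has positive measure.

We use three standard facts (van den Dries, 1998, Chapters 3, 6 and 7):

- A semialgebraic set of positive measure has nonempty interior.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

So on a nonempty open set of bad $G$, there is a solution $(C,G^*,D)$ that is a $C^1$ function of $G$. Fix a point of this set, and put $p=q-\bar m$.

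The symmetric $q\times q$ matrices $M$ with $MG^*=0$ form a space of dimension at least $(p+k)(p+k+1)/2$. Requiring also that $F'MF=0$ and that $M$ have zero diagonal leaves dimension at least

$$\frac{(p+k)(p+k+1)}2-\frac{k(k+1)}2-q=\frac{p(p+2k+1)}2-q>0 .$$

Choose such an $M\neq0$. Differentiate (15) in an arbitrary direction $\dot G$, multiply by $M$ and take traces. The terms involving $\dot D$, $\dot C$ and $\dot G^*$ vanish, which leaves $\mathrm{tr}(\dot G'MG)=0$. Hence $MG=0$.

Let $c$ be a nonzero column of $MF$ if there is one, and a nonzero column of $M$ otherwise. In both cases $F'c=0$, $G'c=0$ and $G^{*\prime}c=0$. By (15), $Dc=0$.

Any $m$ rows of $\Gamma$ are linearly independent and $\Gamma'c=0$, so $c$ has more than $m$ nonzero entries. The diagonal of $D$ vanishes at those entries. Let $K$ be the matrix whose columns are the $e_j$ with $D_{jj}\ne0$, and put $D_1=K'DK$. Since $K$ has at least $m$ zero rows, $[\Gamma,K]$ has full column rank. Moreover,

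$$\Gamma\Gamma'-D=[\Gamma,K]\,\mathrm{diag}(I,-D_1)\,[\Gamma,K]' ,$$

and the middle factor is invertible. The column space of $\Gamma\Gamma'-D$ therefore contains the columns of $K$. This is a contradiction. ∎

**Proof of Theorem 2, sufficiency.** By Lemma 2, it is enough to show that every competing model has $\Omega^*=\Omega$. By (2), $D=\Omega-\Omega^*$ is diagonal. By Lemma 3, applied to both models, $L^*\supseteq N^\perp=\Gamma\mathcal G^\perp$.

(a) Here $N^\perp=L$, so $L^*\supseteq L$. Take $\bar c\perp L^*$ with no zero entry. Then $\Omega\bar c=\Omega^*\bar c=0$, so $D\bar c=0$ and $D=0$.

(b) This is the argument of Anderson and Rubin. Given $j$, take disjoint sets $I_1$ and $I_2$, not containing $j$, that each index $m$ independent rows of $\Gamma$. The minor with rows $I_1\cup\{j\}$ and columns $I_2\cup\{j\}$ vanishes for both $\Omega$ and $\Omega^*$. The only diagonal entry it involves is the $j$th, and the cofactor of that entry is nonzero. Hence $D_{jj}=0$.

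(c) By (a), we may assume $k<m$. Rotate $Z$ so that $\mathcal G^\perp$ is spanned by the first $k$ coordinate vectors. Then $N^\perp$ is the column space of $F$. Rotate $\Gamma^*$ so that its first $k$ columns span this space, and pad it with zeros to $\bar m$ columns. This puts $\Omega^*$ in the form of the right side of (15). Since the competing model satisfies Assumption 4, Lemma 4 gives $D=0$.

None of these arguments uses (3). ∎

**Proof of Theorem 2, converse.** Put $p=q-m$. The failure of (7) means that $p(p+1)/2+pk\le q$. We claim that $2p+k\le q$. For $p=1$ this is the hypothesis $k<m$. For $p\ge3$, and for $p=2$ with $k\ge1$, it follows from the preceding inequality. For $p=2$ and $k=0$ it holds because $(q,m)\ne(3,1)$.

*Step 1: two decompositions of one matrix.* Let $D_0=\mathrm{diag}(I_{q-p},-I_p)$. Choose $P_1$ of size $q\times p$ and $P_2$ of size $q\times k$ such that:

- $[P_1,P_2]'D_0[P_1,P_2]$ is positive definite;
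- no row of $P_1$ is zero;
- the $p(p+1)/2+pk$ entrywise products of a column of $P_1$ with a column of $[P_1,P_2]$, taken over unordered pairs, are linearly independent in $\mathbb R^q$.

The first condition holds on a nonempty open set, because $p+k\le q-p$. The other two hold off a proper algebraic set. For the third, this is because the products are the values of at most $q$ distinct monomials at $q$ freely chosen points.

Gram–Schmidt orthonormalization in the form $D_0$ preserves the column spaces of $P_1$ and $[P_1,P_2]$, and hence all three conditions. By Sylvester's law of inertia, we can then complete to an invertible $P=[P_1,P_2,P_3,P_4]$ with

$$P'D_0P=\mathrm{diag}(I_p,I_k,-I_p,I_{q-2p-k}).$$

Write $(P')^{-1}=[A_1,A_2,A_3,A_4]$. Then $D_0=A_1A_1'+A_2A_2'-A_3A_3'+A_4A_4'$. So equation (15) holds at

$$F=\sqrt2A_2,\quad G=[A_1,\sqrt2A_4],\quad C=I/2,\quad G^*=[A_3,A_4],\quad D=D_0 .$$

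*Step 2: an open set of loadings.* At this point, the map $(C,G^*,D)\mapsto FCF'+G^*G^{*\prime}+D$ has surjective derivative onto the symmetric matrices. Indeed, a symmetric $M$ orthogonal to the image has $MG^*=0$, $F'MF=0$ and zero diagonal. The first two conditions give

$$M=P_1M_{11}P_1'+P_1M_{12}P_2'+P_2M_{12}'P_1',\qquad M_{ij}=A_i'MA_j .$$

The zero diagonal and the independence of the entrywise products then force $M=0$.

By the implicit function theorem, (15) has a nearby solution for every $[F,G]$ near the chosen one. On a small enough neighborhood we have $C\succ I/4$, $D\neq0$ and $D\succ-2I$. There $[F,G^*]$ also has rank $m$ and satisfies Assumption 4, because at the chosen point the orthogonal complement of its column space is spanned by $P_1$. Restrict to the dense open subset on which $[F,G]$ has rank $m$ and satisfies Assumption 4.

*Step 3: two models.* Let $\zeta$ consist of $k$ independent random signs. Take all the following summands to be independent of each other and of $(T,X)$:

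$$V=\tfrac12F\zeta+\mathcal N\big(0,\tfrac34FF'+GG'\big),\qquad \epsilon\sim \mathcal N(0,2I),$$

$$V^*=\tfrac12F\zeta+\mathcal N\big(0,F(C-\tfrac14I)F'+G^*G^{*\prime}\big),\qquad \epsilon^*\sim \mathcal N(0,2I+D).$$

By (15), $V+\epsilon$ and $V^*+\epsilon^*$ have the same law. With $\rho=0$ and a common $g$, both models are compatible.

We may write $V=[F,G]Z$, where the law of $Z$ does not depend on $[F,G]$. Its coordinates are independent, and exactly $k$ of them are non-normal. By Cramér's decomposition theorem, $\dim\mathcal G=m-k$. Finally, $\Omega-\Omega^*=D\ne0$, so $\|\Gamma'e_j\|\neq\|\Gamma^{*\prime}e_j\|$ for some $j$. ∎

**Proof of Corollary 2.1.** If $b\neq0$ is a Gaussian direction, then

$$U=E[U\mid T,X]+\Sigma^{1/2}P_b^\perp Z+\Sigma^{1/2}b\,(b'Z)/\|b\|^2 .$$

Some coordinate of $U$ is then a nondegenerate normal variable plus an independent variable, and so is unbounded on both sides. Hence $k=m$, and Theorem 2(a) identifies the latent law.

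In a competing model, $(T,X,B^*U^*)$ therefore has the law of $(T,X,BU+h(T,X))$, where $h=g-g^*$ takes values in $L$ almost surely. The argument for Corollary 1.1(b), applied to each coordinate of $U$, gives $H_x=\{0\}$. By Lemma 1, $h(T,X)=h(T^\circ,X)$ almost surely. ∎

### A.3 Proof of Theorem 3

Since $f>0$ almost everywhere, every $W_d$ satisfies positivity. So $\mathcal I_\eta(r)=\{d\in L:\eta^2(d)\le r\}$. We first show that

$$\eta^2(\Gamma u)=\kappa\sigma^2\,u'Ju+o(\|u\|^2)\qquad\text{as }u\to0. \tag{16}$$

Let $\xi=\sqrt f$ and $\xi_t(w)=\xi(w-ut)$. Let $E_x$ average over independent draws $t,t^\circ$ from the law of $\tilde T$ given $X=x$. Given $X=x$, the vector $Z+u\tilde T$ has density $E_x\xi_t^2$, and the posterior mean of $\tilde T$ is $E_x[t\xi_t^2]/E_x\xi_t^2$. Since $E_xt^\circ=0$, symmetry gives

$$E_x[t\xi_t^2]=E_x[(t-t^\circ)(\xi_t-\xi_{t^\circ})\xi_t].$$

Put $K_u=(t-t^\circ)(\xi_t-\xi_{t^\circ})/\|u\|$ and $\omega_u=\xi_t/(E_x\xi_t^2)^{1/2}$. Then $E_x\omega_u^2=1$ and

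$$\frac{\sigma^2\eta^2(\Gamma u)}{\|u\|^2}=E\int\big(E_X[K_u\omega_u]\big)^2dw . \tag{17}$$

Take a sequence $u\to0$ with $u/\|u\|\to\theta$. For fixed $t$ and $t^\circ$, the function $K_u$ converges in $L^2(dw)$ to

$$K=-(t-t^\circ)^2\,\theta'\nabla\xi,$$

and its norm is at most $(t-t^\circ)^2\|\nabla\xi\|_{L^2}$. The fourth moment condition and dominated convergence give $K_u\to K$ in $L^2$ jointly in $(x,t,t^\circ,w)$.

Similarly, $\xi_t\to\xi$ in this joint $L^2$ space. Along a subsequence, $E_x(\xi_t-\xi)^2\to0$ for almost every $(x,w)$. Since $\xi>0$ almost everywhere, it follows that $E_x(\omega_u-1)^2\to0$ almost everywhere. This last quantity is at most $4$.

By the Cauchy–Schwarz inequality,

$$|E_x[K_u\omega_u]-E_xK|\le\{E_x(K_u-K)^2\}^{1/2}+\{E_xK^2\}^{1/2}\{E_x(\omega_u-1)^2\}^{1/2}.$$

Both terms tend to zero in $L^2$ in $(x,w)$, the second by dominated convergence. As $E_xK=-2v(x)\theta'\nabla\xi$, the right side of (17) tends to $E[v(X)^2]\,\theta'J\theta$. Every sequence $u\to0$ has a subsequence of this kind, so (16) follows.

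Next, let $\psi=-\nabla f(Z)/f(Z)$, so that $J=E\psi\psi'$. Integration by parts gives $E\psi Z'=I$ and $E[b'\psi\,e^{i\theta'Z}]=i\,b'\theta\,Ee^{i\theta'Z}$. The first identity shows that

$$J-I=E(\psi-Z)(\psi-Z)'\succeq0 .$$

By the second, condition (13) says that $E[b'(\psi-Z)e^{i\theta'Z}]=0$ for all $\theta$. By Fourier uniqueness, this means that $b'\psi=b'Z$ almost surely. Hence $\ker(J-I)=\mathcal G$. In particular $b'J^{-1}b\le\|b\|^2$, with equality exactly on $\mathcal G$.

Finally, let $\mathcal J(r)=\{\Gamma u:\kappa\sigma^2u'Ju\le r\}$. Both $\mathcal J(r)$ and $\mathcal I_\eta(r)\subseteq\mathcal E(r)$ shrink to the origin as $r\to0$. By (16) and $J\succeq I$, for every $\varepsilon\in(0,1)$ and all small $r$,

$$(1-\varepsilon)\mathcal J(r)\subseteq\mathcal I_\eta(r)\subseteq(1+\varepsilon)\mathcal J(r).$$

Maximizing $|a'd|$ over these sets gives (8). ∎

### A.4 Proof of Proposition 1

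(a) We have

$$\sigma^2\eta^2(d)=\sup_h E\big[2\tilde T\,h(W_d,X)-h(W_d,X)^2\big],$$

where $h$ ranges over bounded continuous functions. Each expectation is continuous in $d$, so $\eta^2(\cdot)$ is lower semicontinuous.

Suppose that the closure of $\mathcal I_\eta(r)$ contains a point $d=\Gamma u$ with $R^2(d)=r$. Then $\eta^2(d)\le r=R^2(d)$, so $E[\tilde T\mid W_d,X]$ equals (11). Because $\tilde T$ is bounded, so is $u'Z$.

Choose $a$ with $\Gamma'a=u$. Then $a'BU=u'Z+a'\delta\,\tilde T$ is bounded. By Corollary 1.1(b), the map $d^*\mapsto a'd^*$ is constant on $\mathcal I_\eta(r)$, and by continuity its value is $a'd$. But $d$ is the unique maximizer of this map on $\mathcal E(r)$. Hence $\mathcal I_\eta(r)\subseteq\{d\}$, contrary to the hypothesis.

So $R^2(\cdot)<r$ on the compact closure of $\mathcal I_\eta(r)$. Take $r_0$ to be its maximum there.

(b) By Corollary 1.1(a), positivity excludes no slope in $L$. Only the component of $Z+u\tilde T$ along $u$ carries information about $T$ given $X$. By Bayes' rule, the left side of (9) at $\lambda=\|u\|$ equals

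$$E\,\mathrm{Var}(T\mid W_{\Gamma u},X)=\sigma^2\{1-\eta^2(\Gamma u)\}.$$

This function of $\lambda$ is continuous and equals $\sigma^2$ at zero. It is nonincreasing on $[0,\infty)$, since a Gaussian observation with a smaller shift can be obtained from one with a larger shift by scaling and adding independent noise.

Apply the arithmetic–geometric mean inequality to the denominator in (9). The left side is then at most

$$\tfrac12E\sqrt{\pi(1-\pi)}\int\sqrt{\varphi(w)\varphi(w-\lambda)}\,dw\ \le\ \tfrac\sigma2\,e^{-\lambda^2/8},$$

which tends to zero. Hence $\lambda(r)$ exists, the region is as stated, and (10) holds. ∎

## Appendix B: Relaxations of Independent Noise

Suppose that Assumption 3 is replaced, for all models, by the condition of Zheng et al. that $\mathrm{Cov}(\epsilon)$ is diagonal. Identification of the bound (5) with fewer outcomes survives if the shape of the confounder distribution varies with $(T,X)$.

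For an event $A$ of positive probability determined by $(T,X)$, define near the origin

$$\ell_A(\theta)=\log E[e^{i\theta'Z}\mid A]-\log E[e^{i\theta'Z}].$$

Let $\mathcal G_1$ be the space of $b$ such that, for every such $A$, the derivative $\partial_b\ell_A$ vanishes near the origin. Put $k_1=m-\dim\mathcal G_1$.

**Proposition 2.** *With uncorrelated noise, $\Omega$ and hence the bound (5) are identified under each of conditions (a)–(c) of Theorem 2, with $(\mathcal G_1,k_1)$ in place of $(\mathcal G,k)$.*

*Proof.* The characteristic function of the noise cancels, so near the origin

$$\ell_A(\Gamma's)=\log E[e^{is'\tilde Y}\mid A]-\log E[e^{is'\tilde Y}].$$

Since $\Gamma'$ is onto, the observed law determines $\{c:\Gamma'c\in\mathcal G_1\}$, and hence its orthogonal complement $\Gamma\mathcal G_1^\perp$. Applying this to a competing model shows that $\Gamma\mathcal G_1^\perp\subseteq L^*$. The proof that $D=0$ in Theorem 2 now applies unchanged. ∎

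If $\tilde Y$ is Gaussian and independent of $(T,X)$, nothing is lost. Cramér's theorem makes $\epsilon$ Gaussian in every model that generates the data, and a diagonal covariance then implies Assumption 3.

In general, however, Theorem 1 needs independent noise. Let $Z$ be a random sign independent of $(T,X)$, and let $\epsilon\sim\mathcal N(0,\Delta)$ with $\Delta\succeq\Omega$. The same residual law arises from $V^*\sim\mathcal N(0,\Omega)$ and independent noise distributed as $V+\mathcal N(0,\Delta-\Omega)$. That noise has the diagonal covariance $\Delta$. Under this second decomposition, every slope in $\mathcal E(r)$ satisfies positivity.
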